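# Determinantal point processes with hard core repulsion

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes (DPPs) are repulsive models whose moments are all explicit, but they are commonly regarded as unable to keep their points a fixed distance apart. Launay, Desolneux and Galerne proved this impossibility for stationary Hermitian kernels on the pixels of an image. In this paper, we settle the question for stationary processes on $\mathbb R^d$, without any assumption on the kernel. First, we construct in every dimension ergodic DPPs with a hard core and a smooth, translation invariant, nonsymmetric kernel. In the plane, they give shot noise models whose convex spots never overlap and are packed with nearly optimal density. Then, we prove that a stationary hard core process is determinantal if and only if it has a renewal structure along some direction. Finally, we show that in dimension at least two such a process always hides a lattice. As a consequence, the supremum of the densities of determinantal sphere packings is exactly the lattice packing density, in every dimension.

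**Keywords:** Determinantal point processes, hard core repulsion, nonsymmetric kernels, stationarity, shot noise, sphere packing, renewal processes

## 1. Introduction

Determinantal point processes were introduced by Macchi [14] and have become standard models of repulsion in spatial statistics [13], machine learning [11] and image processing [12]. They are usually compared with Gibbs processes. The moments of a DPP are known in closed form, whereas a Gibbs process can enforce a minimum distance between its points. It is natural to ask whether one model can do both.

For Hermitian kernels the answer is negative. If two points cannot be selected together, the corresponding rows of the kernel are proportional, so exclusion is transitive. Launay, Desolneux and Galerne [12, Proposition 6] show that a stationary Hermitian kernel on pixels which forbids one displacement forbids a whole line. They conclude that the spots of their shot noise models cannot be kept from overlapping. Biscio and Lavancier [1] determine how repulsive a stationary DPP can be within the Hermitian class, and Torquato, Scardicchio and Zachary [19] obtain an effective hard core in the limit of high dimension.

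Nonsymmetric kernels are less well understood [15]. Borodin [3] proved that loop-free Markov chains, and in particular renewal processes, are determinantal. This extends examples of Macchi and Soshnikov [14, 18] and gives hard core DPPs on the line. Dimer models [10] give discrete examples in which adjacent edges of a graph exclude each other. To our knowledge, no stationary hard core DPP was known on $\mathbb R^d$ for $d\ge2$, and no characterization was known in any dimension.

Let us fix the framework. A point process $X\subset\mathbb R^d$ is a DPP if its correlation functions exist and satisfy
$$\rho_n(x_1,\dots,x_n)=\det\big(K(x_i,x_j)\big)_{1\le i,j\le n}\quad\text{a.e.},\qquad n\geq 1, \tag{1}$$
for some Borel function $K:\mathbb R^d\times\mathbb R^d\to\mathbb C$. Nothing else is required of $K$. Stationarity refers to the law of $X$, and the intensity $\rho$ is always assumed positive. A set is *$r$-separated* if its distinct points are at distance at least $r$, and $X$ has *hard core $r>0$* if it is almost surely $r$-separated.

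**Theorem 1 (Existence)** *Let $d\ge1$, $\varepsilon>0$, and let $\Lambda\subset\mathbb R^d$ be a lattice whose minimal distance is larger than $r$. There is a stationary ergodic DPP with hard core $r$ and intensity at least $(1-\varepsilon)/\operatorname{covol}(\Lambda)$, whose kernel is $K(x,y)=C(x-y)$ for a real $C^\infty$ function $C$.*

Given a unit vector $e$, we call $h(x)=x\cdot e$ the *height* of $x$. We say that a stationary process is a *renewal process along $e$* if there is a Borel function $u\ge0$, vanishing on $\{h\le0\}$, such that for all $n$
$$\rho_n(x_1,\dots,x_n)=\rho\prod_{i=1}^{n-1}u(x_{i+1}-x_i)\quad\text{for a.e. tuple with }h(x_1)<\dots<h(x_n). \tag{2}$$

**Theorem 2 (Characterization)** *A stationary point process on $\mathbb R^d$ with a hard core is determinantal if and only if it is a renewal process along some unit vector. In that case, $\rho-u(y-x)$ is one of its kernels, and the support $F$ of the measure $u(x)\,dx$ satisfies $F+F\subset F$.*

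**Theorem 3 (Crystallization)** *Let $d\ge2$ and let $X$ be a stationary DPP on $\mathbb R^d$ with intensity $\rho$ and hard core $r$. There exist a unit vector $e$, a constant $c$ and an $r$-separated lattice $\Lambda$ with $\operatorname{covol}(\Lambda)\le1/\rho$, all deterministic, such that almost surely*
$$\operatorname{dist}(y-x,\Lambda)\le c\,|(y-x)\cdot e|\qquad\text{for all }x,y\in X. \tag{3}$$

Thus every thin slab of $X$ orthogonal to $e$ stays close to a translate of $\Lambda$ along its whole infinite extent. Together, these results determine how dense a determinantal packing can be.

**Corollary 4 (Determinantal sphere packings)** *In every dimension,*
$$\sup\{\rho:\ \text{stationary DPPs with hard core }r\}=\sup\{1/\operatorname{covol}(\Lambda):\ r\text{-separated lattices }\Lambda\}.$$
*If $d\ge2$, no stationary DPP with a hard core is isotropic or mixing.*

Section 2 presents the construction and applies it to shot noise models. Section 3 studies forbidden pairs of an arbitrary kernel and proves Theorem 2. Section 4 proves Theorem 3 and Corollary 4. In Section 5, we return to the pixels of an image.

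## 2. DPPs with a hard core

### 2.1 Notations and first properties

We write $\mathbb B(x,\delta)$ for the open Euclidean ball and $|S|$ for the cardinality of a set $S$. For a matrix $K$, we denote by $K_{A\times B}$ the submatrix with rows in $A$ and columns in $B$, and $K_A=K_{A\times A}$.

The space of $r$-separated sets is compact for the vague topology. For a continuous compactly supported function $f$ on $(\mathbb R^d)^n$, the sum of $f$ over the $n$-tuples of distinct points is a continuous functional on this space. We call it a *polynomial statistic*. These functionals and the constants span an algebra that separates configurations, hence is dense. In particular, a hard core process is determined by its correlation functions.

We also use Steinhaus' theorem. If $S,S'$ have positive Lebesgue measure, then $S+S'$ has nonempty interior, and $S\cap(S+x)$ has positive measure for all small $x$.

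The following identity is the one used in [18] and [3, Lemma 1.2]. It gives the easy implication of Theorem 2.

**Lemma 5 (Renewal kernels)** *A process satisfying (2) is a DPP with kernel $K(x,y)=\rho-u(y-x)$.*

**Proof** Almost every tuple has distinct heights, and we order it by increasing height. All entries of $(K(x_i,x_j))$ on or below the diagonal equal $\rho$. For $i=1,\dots,n-1$ in turn, subtract row $i+1$ from row $i$. Row $i$ now vanishes in columns $1,\dots,i$ and equals $-u(x_{i+1}-x_i)$ in column $i+1$. Expanding along the first column gives (2). ■

### 2.2 Faulted lattices

We cut a lattice along a dense family of parallel hyperplanes and open each cut by an independent random amount. The picture is reminiscent of the disordered layer structures of Hendricks and Teller [9]. Here the direction of the cuts is irrational, so that each layer contains a single point.

**Proof of Theorem 1** Choose a unit vector $e$ such that $h(v)\ne0$ for all $v\in\Lambda\setminus\{0\}$, and set $\Lambda^+=\Lambda\cap\{h>0\}$. Let $n_1,\dots,n_d$ be a basis of $\mathbb R^d$ with $h(n_i)>0$, and let $\mathcal C$ be the closed convex cone it generates.

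For $\eta>0$, let $S_1,\dots,S_d$ be independent inverse Gaussian subordinators, namely the first passage time processes of Brownian motions with drift $1/\eta$. They are increasing and have stationary independent increments. For $t>0$, the variable $S_i(t)$ has mean $\eta t$ and density
$$s\longmapsto \frac{t}{\sqrt{2\pi s^3}}\exp\Big(-\frac{(t-s/\eta)^2}{2s}\Big)\mathbf 1_{s>0},$$
which is $C^\infty$ on $\mathbb R$. Hence $Z(t)=\sum_iS_i(t)n_i$ has a $C^\infty$ density $p_t$ supported in $\mathcal C$, and mean $t\mu$, where $\mu=\eta\sum_in_i$. Define
$$Y=\{v+Z(h(v)):v\in\Lambda^+\},\qquad u(x)=\sum_{v\in\Lambda^+}p_{h(v)}(x-v). \tag{4}$$
A term of this sum is nonzero only if $x-v$ belongs to the bounded set $\mathcal C\cap\{h\le h(x)\}$. The sum is thus locally finite, and $u$ is $C^\infty$. It vanishes on $\{h\le0\}$.

*Hard core.* Let $\lambda>r$ be the minimal distance of $\Lambda$. Choose $\alpha\in(0,\pi/2)$ with $\lambda\cos\alpha\ge r$, and take all the $n_i$ within angle $\alpha$ of $e$. Up to sign, the difference of two points of $Y$ is $a+b$ with $a\in\Lambda^+$ and $b\in\mathcal C$. The angle between $a$ and $b$ is at most $\pi/2+\alpha$, so
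$$|a+b|^2\ge|a|^2-2|a||b|\sin\alpha+|b|^2\ge|a|^2\cos^2\alpha\ge r^2 .$$

*Correlation functions of $Y$.* The map $v\mapsto v+Z(h(v))$ preserves the order of heights. If $0<h(v_1)<\dots<h(v_n)$ and $v_0=0$, the successive differences of the images of $v_0,\dots,v_n$ are independent. Their densities are $p_{h(a_i)}(\cdot-a_i)$, where $a_i=v_i-v_{i-1}$. Summing over $a_1,\dots,a_n\in\Lambda^+$, we find that on tuples of increasing height the correlation functions of $Y$ are
$$u(x_1)\prod_{i=1}^{n-1}u(x_{i+1}-x_i).$$

*Stationary version.* By the strong law of large numbers, almost surely $v+Z(h(v))=v+h(v)\mu+o(|v|)$ as $|v|\to\infty$ in $\Lambda^+$. The linear map $v\mapsto v+h(v)\mu$ preserves $\{h>0\}$ and has determinant $1+h(\mu)$. Let $W\subset\{h>0\}$ be a closed ball of volume one. Counting lattice points, we get for every $x$
$$R^{-d}\,|Y\cap(x+RW)|\xrightarrow[R\to\infty]{}\rho:=\frac1{(1+h(\mu))\operatorname{covol}(\Lambda)}\quad\text{a.s.}$$
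By the hard core, the left-hand side is bounded uniformly in $x$ and $R\ge1$. Taking expectations,
$$\bar u_R(x):=R^{-d}\int_{RW}u(x+z)\,dz\longrightarrow\rho\quad\text{boundedly.} \tag{5}$$

Let $z_R$ be uniform in $RW$ and independent of $Y$. The correlation functions of $Y-z_R$ are $\bar u_R(x_1)\prod_iu(x_{i+1}-x_i)$. By compactness, $Y-z_R$ converges in law along a subsequence to a process $X$ with hard core $r$, and by (5) this process satisfies (2). Its correlation functions are translation invariant, so it is stationary. By Lemma 5 it is a DPP with $C(x)=\rho-u(-x)$. Its intensity is as required when $\eta$ is small.

*Ergodicity.* Let $\Phi,\Psi$ be the polynomial statistics associated with functions $f,g$ of $n$ and $k$ points. For $R$ large and $z\in RW$, Equation (2) gives
$$\mathbb E\big(\Phi(X)\Psi(X-z)\big)=\iint f(\mathbf x)g(\mathbf y)\rho_n(\mathbf x)\rho_k(\mathbf y)\,\frac{u(y_{\min}+z-x_{\max})}{\rho}\,d\mathbf x\,d\mathbf y,$$
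where $x_{\max}$ is the highest point of $\mathbf x$ and $y_{\min}$ is the lowest point of $\mathbf y$. By (5), the average of this quantity over $z\in RW$ tends to $\mathbb E\Phi(X)\,\mathbb E\Psi(X)$. By density, the same holds for all square integrable functionals, so $X$ is ergodic. ■

### 2.3 Shot noise models without superposition

The shot noise based on a process $X$ and a spot $g$ is the random image $\sum_{x\in X}g(\cdot-x)$. In [12, Section 3.2], the kernel is adapted to the spot in order to make superpositions rare. They can in fact be removed altogether.

**Proposition 6 (Disjoint convex spots)** *Let $S\subset\mathbb R^2$ be a compact convex set with nonempty interior. There are stationary ergodic DPPs $X$ with smooth translation invariant kernels such that the sets $x+S$, $x\in X$, are almost surely disjoint, with density arbitrarily close to that of the densest packing by translates of $S$.*

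**Proof** By a theorem of Rogers [16], the highest density of a packing by translates of $S$ is attained by a lattice. Dilate this lattice slightly and call it $\Lambda$. Let $\|\cdot\|$ be the norm with unit ball $S-S$. Two translates $x+S$ and $y+S$ are disjoint if and only if $\|x-y\|>1$, and $\min_{v\in\Lambda\setminus\{0\}}\|v\|>1$.

Only the hard core step of the previous proof needs to be changed. By the Hahn–Banach theorem, there is a projection of norm one onto the line $\{h=0\}$. Let $n$ span its kernel, with $h(n)=1$. For $h(a_0)=0$, the convex function $t\mapsto\|a_0+tn\|$ is minimal at $0$, so it is nondecreasing on $[0,\infty)$. Hence, for $h(a)\geq 0$ and $t\ge0$,
$$\|a+tn\|\ge\|a\|\qquad\text{and}\qquad\|a+tn\|\ge\kappa t,$$
where $\kappa>0$ is such that $\|x\|\ge\kappa h(x)$ for all $x$. Take a basis with $\|n_i-n\|\le\delta$. For $a\in\Lambda^+$, $b=t_1n_1+t_2n_2\in\mathcal C$ and $t=t_1+t_2$, we obtain
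$$\|a+b\|\ge\|a+tn\|-\delta t\ge(1-\delta/\kappa)\|a\|>1$$
when $\delta$ is small. ■

## 3. Characterization of hard core DPPs

### 3.1 Forbidden pairs of a general kernel

Let $V$ be a countable set and $K$ a complex matrix indexed by $V$, with nonzero diagonal. Two distinct points $x,y$ are *exclusive* if $\det K_S=0$ for every finite set $S$ containing both. They are *compatible* if $\det K_{\{x,y\}}\ne0$. For the kernel of a DPP on $V$, every pair is of one of these two types. A *clique* is a nonempty set of pairwise exclusive points.

**Definition 7 (Separator)** *A separator of a clique $P$ is a pair $(A,B)$ of subsets of $V$ such that $A\cup B=V$, $P\subset A\cap B$ and $K_{A\times B}$ has rank one.*

Off-diagonal blocks of rank one also govern the identifiability of DPP kernels [8, 4]. Here the two sets overlap, and nothing is required of the opposite block.

**Lemma 8 (Existence of separators)** *Every clique has a separator.*

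**Proof** Fix $x\in P$ and set $P_0=P\setminus\{x\}$. On $V\setminus\{x\}$, consider the Schur complement
$$M(a,b)=K(a,b)-\frac{K(a,x)K(x,b)}{K(x,x)}, \tag{6}$$
and draw an arrow $a\to b$ when $M(a,b)\ne0$, loops included. We claim that no directed path of positive length has both ends in $P_0$.

Otherwise, take a shortest such path $y\to s_1\to\dots\to s_k\to y'$, where $k=0$ and $y=y'$ are allowed. The $s_i$ are distinct and lie outside $P$. Let $S=\{s_1,\dots,s_k\}$. By minimality, the submatrix of $M$ with rows $y,s_1,\dots,s_k$ and columns $s_1,\dots,s_k,y'$ is triangular with nonzero diagonal. Therefore
$$\det K_{(\{x,y\}\cup S)\times(\{x,y'\}\cup S)}\ne0. \tag{7}$$

Let $K^t$ be obtained from $K$ by adding $t$ to the diagonal entries indexed by $S$. Expanding in $t$, we see that the principal minors of $K^t$ containing two points of $P$ still vanish. For $t$ large, let $N$ be the Schur complement of $K^t_S$ in $K^t_{S\cup\{x,y,y'\}}$. It has size 2 or 3, and its principal minors of order at least 2 vanish. Its diagonal is nonzero, since it tends to that of $K$ as $t\to\infty$.

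Such a matrix has rank one. This is clear in size 2. In size 3, rescale the rows so that the diagonal is 1. Then $N_{ij}N_{ji}=1$, and $0=\det N=\theta+\theta^{-1}-2$ with $\theta=N_{12}N_{23}N_{31}$. So $\theta=1$, and the rows are proportional.

It follows that the minor (7), computed for $K^t$, vanishes for all large $t$. It is a polynomial in $t$, so it vanishes at $t=0$. This contradiction proves the claim.

Let $R$ be the set of endpoints of paths of positive length starting in $P_0$. It is disjoint from $P$. Put $A=P\cup R$ and $B=V\setminus R$. Every arrow starting in $A\setminus\{x\}$ ends in $R$, so $K(a,b)=K(a,x)K(x,b)/K(x,x)$ on $A\times B$. ■

A point that is compatible with some point of $P$ cannot lie in $A\cap B$. We give it the *sign* $+1$ if it lies in $A$, and $-1$ if it lies in $B$.

**Lemma 9 (Sign rules)** *Let $(A,B)$ be a separator of a clique $P$, and let $x\in P$.*

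*(i) Let $S_+$ and $S_-$ be finite sets of points compatible with $x$, of signs $+1$ and $-1$ respectively. Then*
$$K(x,x)\det K_{S_-\cup\{x\}\cup S_+}=\det K_{S_-\cup\{x\}}\,\det K_{\{x\}\cup S_+}.$$
*In particular, two exclusive points that are both compatible with $x$ have the same sign.*

*(ii) Let $(A',B')$ be a separator of a clique $P'$ that meets $P$, and let $w\in P'$ be compatible with $x$. The sign of $w$ for $(A,B)$ is opposite to the sign of $x$ for $(A',B')$.*

**Proof** (i) The matrix (6) vanishes on $S_+\times S_-$. So $M_{S_+\cup S_-}$ is block triangular, which gives the identity. If two exclusive points had opposite signs, its left-hand side would vanish and its right-hand side would not.

(ii) Let $y\in P\cap P'$. If $w\in A$ and $x\in A'$, the two rank conditions give
$$K(w,x)=\frac{K(w,y)K(y,x)}{K(y,y)},\qquad K(x,w)=\frac{K(x,y)K(y,w)}{K(y,y)}.$$
Multiply these equalities and use that $y$ is exclusive with $x$ and with $w$. We get $K(w,x)K(x,w)=K(x,x)K(w,w)$, which contradicts compatibility. The case $w\in B$, $x\in B'$ follows by transposition. ■

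### 3.2 From a hard core to a direction

**Proof of Theorem 2** By Lemma 5, it remains to consider a stationary DPP $X$ with hard core $r$. We take the determinants (1) as versions of the $\rho_n$.

By stationarity, $\rho_2(x,y)=\rho\,\gamma(y-x)$ a.e., for an even Borel function $\gamma\ge0$. Let $Q$ be the closed support of $\gamma(x)\,dx$, and set $\gamma=0$ outside $Q$. Then $Q=-Q$ and $Q\cap\mathbb B(0,r)=\emptyset$. Moreover $Q\neq\emptyset$, since $\rho>0$. Almost surely, no two points of $X$ satisfy $\gamma(y-x)=0$. Thus, almost everywhere,
$$\rho_1=\rho,\qquad\rho_2(x,y)=\rho\gamma(y-x),\qquad\rho_n(x_1,\dots,x_n)=0\ \text{ if }\gamma(x_j-x_i)=0\text{ for some }i\ne j. \tag{8}$$

Call two points of $Q$ equivalent if they are joined by a finite chain in $Q$ with steps shorter than $r$. The *classes* of this relation are closed and at mutual distance at least $r$, so there are countably many. If $T$ is a class, so is $-T$. The set $T^*=T\cap\{\gamma>0\}$ has positive measure in every neighbourhood of every point of $T$.

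Our aim is the factorization
$$\rho\,\rho_{k+l+1}(b_1,\dots,b_l,x,a_1,\dots,a_k)=\rho_{l+1}(b_1,\dots,b_l,x)\,\rho_{k+1}(x,a_1,\dots,a_k) \tag{9}$$
when the $a_i$ lie on one side of $x$ and the $b_j$ on the other.

*Step 1: a generic countable set.* Let $V$ be the set of values of an i.i.d. sequence of standard Gaussian vectors. With probability one, the following properties hold.

- (a) Equations (8) hold for all tuples of distinct points of $V$.
- (b) The set $V$ is dense. For every class $T$ and all $x,x'\in V$, the set $V\cap(x+T^*)$ is dense in $x+T$, and $V$ meets $(x+T^*)\cap(x'+T^*)$ whenever this set has positive measure.
- (c) Prescribe $k$, $l$ and a class for each of the vectors $a_i-x$ and $b_j-x$. If the set of such tuples violating (9) has positive measure, it contains a tuple of distinct points of $V$.

Indeed, these are countably many conditions, and each has probability one. Fix such a $V$ and restrict $K$ to it. By (a), distinct points $x,y\in V$ are compatible if $\gamma(y-x)>0$, and exclusive otherwise.

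*Step 2: the sign of a class.* Let $D$ be an open ball of radius less than $r/2$. Then $V\cap D$ is a clique. Let $(A,B)$ be a separator of it, and let $T$ be a class.

For $x\in V\cap D$, the points of $V\cap(x+T^*)$ are compatible with $x$. By (b), any two of them are joined by a chain of such points with steps shorter than $r$. By Lemma 9(i), they all have the same sign. By Steinhaus' theorem and (b), this sign is the same for $x$ and $x'$ as soon as $|x-x'|$ is smaller than a constant depending on $T$. As $D$ is convex and $V$ is dense, the sign does not depend on $x\in V\cap D$. We denote it by $s(A,B,D,T)$.

We now show that it depends only on $T$. Since $T$ is closed, nonempty and different from $\mathbb R^d$, it has a boundary point $q$. The other classes are at distance at least $r$, so there are points outside $Q$ arbitrarily close to $q$. Fix $x\in V\cap D$. As $Q$ is closed, we can choose successively:

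- a point $y\in V\cap D$ with $x+q-y\notin Q$;
- a point $w\in V\cap(x+T^*)$, so close to $x+q$ that $w-y\notin Q$;
- a ball $D'$ centred at $w$, of radius less than $r/2$, with $(D'-y)\cap Q=\emptyset$.

Then $P'=\{y\}\cup(V\cap D')$ is a clique. Fix a separator $(A',B')$ of $P'$. It is also a separator of $V\cap D'$. Since $x\in w+(-T)^*$, Lemma 9(ii) gives
$$s(A,B,D,T)=-s(A',B',D',-T). \tag{10}$$

The right-hand side was chosen without reference to $(A,B)$, so the left-hand side does not depend on the separator. A separator for a ball is also one for every smaller ball inside it. Hence two intersecting balls give the same sign, and the sign does not depend on $D$ either. We denote it by $s(T)$. Equation (10) becomes $s(-T)=-s(T)$.

Let $F$ be the union of the classes of sign $+1$. It is closed, and
$$Q=F\cup(-F),\qquad F\cap(-F)=\emptyset. \tag{11}$$
Equation (9) holds for distinct points of $V$ such that $a_i-x\in F$ and $b_j-x\in-F$ for all $i,j$. This is Lemma 9(i) if all of them are compatible with $x$, and otherwise both sides vanish. By (c), Equation (9) holds for almost every tuple with $a_i-x\in F$ and $b_j-x\in-F$.

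*Step 3: $F$ is a semigroup.* With $k=l=1$, we get $\rho_3(x-q,x,x+p)=\rho\,\gamma(p)\gamma(q)$ for a.e. $x\in\mathbb R^d$ and $p,q\in F$. By (8), $\gamma(p+q)>0$ for a.e. such pair with $\gamma(p)\gamma(q)>0$. Taking closures, $F+F\subset Q$.

Let $T_1,T_2\subset F$ be classes. Any two points of $T_1+T_2$ are joined by a chain in this set with steps shorter than $r$. So $T_1+T_2$ lies in one class $T_3$.

Suppose that $T_3\subset-F$. The same argument shows that $T_3-T_1$ lies in one class. This class is $T_2$, because $T_3-T_1$ meets $T_2$. Then $T_2+(T_1-T_1)\subset T_2$. Since $T_1-T_1$ is a neighbourhood of $0$, we get $T_2=\mathbb R^d$, which is impossible. Therefore $F+F\subset F$.

*Step 4: $F$ lies in a half-space.* By Steinhaus' theorem, $F\supset F+F$ contains a ball $\mathbb B(p,\delta)$. Hence it contains $\mathbb B(np,n\delta)$ for all $n\geq1$. Suppose that $-p=\sum_i\lambda_ia_i$ for finitely many $a_i\in F$ and $\lambda_i\ge0$. The points $np+\sum_i\lfloor n\lambda_i\rfloor a_i$ remain bounded, and $F$ contains the balls of radius $n\delta$ around them. This gives $0\in F$, a contradiction.

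So the convex cone generated by $F$ is not $\mathbb R^d$, and $F\subset\{h\ge0\}$ for some unit vector $e$. By (11), the function $u=\gamma\mathbf 1_{\{h>0\}}$ equals $\gamma\mathbf 1_F$ a.e., and $F$ is the support of $u(x)\,dx$. For a.e. tuple of increasing height, Equation (9) at $x=x_2$ gives
$$\rho_n(x_1,\dots,x_n)=u(x_2-x_1)\,\rho_{n-1}(x_2,\dots,x_n),$$
both sides being zero if $x_i-x_2\notin Q$ for some $i\ne2$. Equation (2) follows by induction. ■

**Remark 10** For $d=1$, Equation (2) describes a renewal process in the usual sense. By inclusion–exclusion, the intensity of $n+1$ consecutive points $x_0<\dots<x_n$ is $\rho\prod_if(x_i-x_{i-1})$, where $f=u-u*u+u*u*u-\cdots$. This sum is locally finite because of the hard core. Under the Palm distribution, the gaps are therefore i.i.d. with density $f$. So on the line, the renewal examples coming from [3] are the only stationary hard core DPPs.

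## 4. Hard core DPPs and lattices

In this section $d\ge2$, and $X$ is a stationary DPP with hard core $r$. We take $e$ and $F$ from Theorem 2. We write $x=(w,t)\in\mathbb R^m\times\mathbb R$, where $m=d-1$ and $t=h(x)$, and we call *horizontal* the vectors of height zero.

We only use the following facts. The set $F\subset\{h\geq0\}$ is a closed semigroup disjoint from $\mathbb B(0,r)$. Almost surely, the points of $X$ have distinct heights, and
$$x,y\in X,\quad h(x)<h(y)\quad\Longrightarrow\quad y-x\in F. \tag{12}$$

### 4.1 Horizontal densities and almost periods

**Lemma 11 (Horizontal density)** *There is a random locally finite measure $L$ on $\mathbb R$, with mean $\rho\,dt$, such that almost surely:*

*(i) $L$ has no atom;*

*(ii) $N^{-m}|X\cap([0,N)^m\times I)|\to L(I)$ as $N\to\infty$, for every bounded interval $I$;*

*(iii) $L\big((h(x),h(y))\big)>0$ for all $x,y\in X$ with $h(x)<h(y)$.*

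**Proof** Let $\mathcal I$ be the $\sigma$-field of events invariant under $\mathbb Z^m\times\{0\}$. Let $L$ be the conditional intensity measure, given $\mathcal I$, of the heights of the points of $X$ in the column $[0,1)^m\times\mathbb R$. Every integer translate of this column gives the same $L$.

Suppose that $L$ has an atom with positive probability, and select one at an $\mathcal I$-measurable height $\tau$. With positive probability, the column contains a point of height $\tau$. By Poincaré recurrence, with positive probability two different columns do. This is impossible since heights are distinct, so (i) holds.

The ergodic theorem gives (ii) for intervals with rational endpoints, and (i) extends it to all bounded intervals.

Finally, consider the set of $t$ such that $L((t,t+\varepsilon))=0$ for some $\varepsilon>0$. It consists of the complement of the support of $L$ and countably many other points, so it is $L$-null by (i). As it is $\mathcal I$-measurable, almost surely it contains the height of no point of $X$. This proves (iii). ■

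In particular, for every $\varepsilon>0$, with positive probability two points of $X$ differ in height by less than $\varepsilon$. Hence $F\cap\{0<h<\varepsilon\}$ has positive measure.

Let $\iota:\mathbb R^m\to G_0$ be the Bohr compactification [17, Section 1.8]. The group $G_0$ is compact and abelian, $\iota$ is a continuous homomorphism with dense range, and each character $w\mapsto e^{i\xi\cdot w}$ extends continuously to $G_0$. Set $j(w,t)=(\iota(w),t)$. The next lemma adapts the classical argument of Bogolyubov and Følner on difference sets [2, 7].

**Lemma 12 (Almost periods)** *For every $\varepsilon>0$, there is a nonempty open set $O\subset G_0\times(0,\varepsilon)$ such that $j^{-1}(O)\subset F$.*

**Proof** By Steinhaus' theorem, $F\cap\{0<h<\varepsilon/2\}$ contains a ball $\mathbb B(p,\delta)$. Choose two balls $D_1,D_2$ of radius at most $\delta/8$ with the following properties: $D_2$ lies entirely above $D_1$, the vector $q$ from the centre of $D_1$ to that of $D_2$ has height less than $\varepsilon/4$, and $X$ meets both balls with positive probability.

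Let $\mathcal A_w$ be the event that $X$ meets both $D_1+(w,0)$ and $D_2+(w,0)$, and let $f(w)=\mathbb P(\mathcal A_0\cap\mathcal A_w)$. By (12), if $f(w)>0$ then $F$ has a point within $\delta/4$ of $q+(w,0)$.

The function $f$ is continuous and positive definite, so $f(w)=\int e^{i\xi\cdot w}\sigma(d\xi)$ for a finite positive measure $\sigma$. The mean ergodic theorem gives $\sigma(\{0\})\ge\mathbb P(\mathcal A_0)^2>0$. By dominated convergence,
$$\Phi(w):=\lim_{N\to\infty}N^{-m}\int_{[0,N]^m}f(w')f(w-w')\,dw'=\sum_\xi\sigma(\{\xi\})^2e^{i\xi\cdot w}.$$
This series converges absolutely, so $\Phi$ extends continuously to $G_0$. Moreover $\Phi(0)>0$.

If $\Phi(w)\ne0$, there is a $w'$ with $f(w')f(w-w')>0$. Then $F$ has a point within $\delta/2$ of $2q+(w,0)$. Adding $\mathbb B(p,\delta)$, we see that $F$ contains $\mathbb B(p+2q+(w,0),\delta/2)$. We can thus take
$$O=j(p+2q)+\{\Phi\ne0\}\times(-\delta/2,\delta/2).\qquad■$$

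### 4.2 Construction of the lattice

**Proof of Theorem 3**

*Step 1: a compact model of $F$.* Let $\mathcal S$ be the closure of $j(F)$ in $G_0\times\mathbb R$. It is a semigroup. Let $\mathcal O$ be the largest open set such that $j^{-1}(\mathcal O)\subset F$. Since $j$ has dense range, $\mathcal O\subset\mathcal S$. Since $\mathcal O$ is open, $\mathcal O+\mathcal S=\mathcal O+j(F)$, and the preimage of this open set lies in $F+F\subset F$. Hence
$$\mathcal O+\mathcal S\subset\mathcal O,\qquad j^{-1}(\mathcal O)\subset F. \tag{13}$$

The set $H=\{\theta:(\theta,0)\in\mathcal S\}$ is nonempty by compactness. It is a closed subsemigroup of a compact group, so it is a subgroup. Both $\mathcal S$ and $\mathcal O$ are invariant under $H\times\{0\}$. We pass to the quotient $G=G_0/H$ and keep the notations $\iota,j,\mathcal S,\mathcal O$. Equation (13) remains true.

Now $0$ is the only element of $\mathcal S$ of height zero. By compactness, the elements of $\mathcal S$ tend to $0$ when their height does. By Lemma 12, $0$ belongs to the closure of $\mathcal O$.

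For every character $\chi$ of $G$, there is a constant $c_\chi$ such that
$$|\arg\chi(\theta)|\le c_\chi t\qquad\text{for all }(\theta,t)\in\mathcal S, \tag{14}$$
where $\arg$ takes values in $(-\pi,\pi]$. Indeed, choose $\varepsilon$ such that $|\arg\chi(\theta)|\le\pi/2$ whenever $(\theta,t)\in\mathcal S$ and $t\le\varepsilon$. If $0<t\le\varepsilon$, this applies to all the multiples $k(\theta,t)$ with $k\le\varepsilon/t$, which forces $\lfloor\varepsilon/t\rfloor\,|\arg\chi(\theta)|\le\pi/2$. So $c_\chi=\pi/\varepsilon$ is suitable, the cases $t=0$ and $t>\varepsilon$ being immediate.

*Step 2: stacking thin slabs.* Fix a realization for which (12) and Lemma 11 hold and $L([0,1])\ge\rho$. For each $n\ge2$, some interval of length $1/n$ has $L$-mass at least $\rho/n$. It has an initial and a final subinterval of mass $\rho/(2n^2)$ each. By Lemma 11(ii), these contain the heights of two points $x_n,y_n\in X$. Write
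$$\sigma_n=y_n-x_n=(w_n,t_n)\in F,\qquad J_n=[h(x_n),h(y_n)).$$
Then $0<t_n\le1/n$ and $L(J_n)\ge(1-1/n)\rho\,t_n$. We stack copies of this slab by setting
$$Y_n=\{z\in X:h(z)\in J_n\},\qquad X_n=Y_n+\mathbb Z\sigma_n .$$
For $z,z'\in Y_n$ and $k\ge1$,
$$z'+k\sigma_n-z=(y_n-z)+(k-1)\sigma_n+(z'-x_n)\in F.$$
So $X_n$ is $r$-separated.

Fix $R>0$. Average the number of points of $X_n$ in $(w,t)+[0,R)^d$ over $t\in[0,t_n)$ and $w\in[0,N)^m$, and let $N\to\infty$. Only finitely many copies of the slab are involved, and by Lemma 11(ii) the limit is $R^dL(J_n)/t_n$. As the counts are integers, some cube of side $R$ contains at least $(1-1/n)\rho R^d$ points of $X_n$.

*Step 3: the limit group.* In this step, limits in $n$ are taken along a fixed nonprincipal ultrafilter. For $t\in\mathbb R$, define
$$\beta(t)=\lim_n\lfloor t/t_n\rfloor\,\iota(w_n)\in G.$$
By (14), the limit $b_\chi=\lim_n t_n^{-1}\arg\chi(\iota(w_n))$ is finite for each character $\chi$, and $\chi(\beta(t))=e^{ib_\chi t}$. Thus $\beta:\mathbb R\to G$ is a continuous homomorphism. For $t\ge0$, the point $(\beta(t),t)=\lim_n\lfloor t/t_n\rfloor j(\sigma_n)$ belongs to $\mathcal S$. Set
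$$\varphi(w,t)=\iota(w)-\beta(t),\qquad\Lambda=\ker\varphi .$$
Then $\Lambda$ is a closed subgroup of $\mathbb R^d$.

Suppose that $z_n\in X_n-X_n$ converges to $z=(w,t)$. Write $z_n=k_n\sigma_n+a_n$ with $a_n\in Y_n-Y_n$. Then $a_n\in F\cup(-F)\cup\{0\}$ and $|h(a_n)|<t_n$. So $j(a_n)\to0$ and $k_nt_n\to t$. It follows that $\chi(\iota(w))=e^{ib_\chi t}$ for every $\chi$, that is, $z\in\Lambda$.

Translate the cubes found in Step 2 to $[0,R]^d$ and pass to the limit. For every $R>0$, we obtain
$$\text{an $r$-separated subset of $[0,R]^d$, contained in a coset of $\Lambda$, with at least $\rho R^d$ points.} \tag{15}$$

An affine hyperplane contains only $O(R^{d-1})$ points of such a set. Hence $\Lambda$ spans $\mathbb R^d$, and $\mathbb R^d/\Lambda$ is a compact torus, possibly of dimension less than $d$. Since $\varphi$ has dense range, it induces an isomorphism between $\mathbb R^d/\Lambda$ and $G$.

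By (14), $|\chi(\varphi(x))-1|\le(c_\chi+|b_\chi|)\,h(x)$ for $x\in F$. Applying this to a finite basis of the characters of the torus, we find a constant $c$ such that
$$\operatorname{dist}(x,\Lambda)\le c\,h(x)\qquad\text{for all }x\in F. \tag{16}$$
This statement concerns only the deterministic set $F$. The realization fixed in Step 2 plays no further role.

*Step 4: the upper half of $\Lambda$ lies in $F$.* Let $v\in\Lambda$ with $h(v)>0$. The map $\varphi$ is open and $0$ is in the closure of $\mathcal O$. So $\mathcal O$ contains points $(\varphi(a)+\beta(\tau),\tau)$ with $a\in\mathbb R^d$ and $\tau\in\mathbb R$ arbitrarily small. For such a point, $s=h(v+a)-\tau$ is positive, and
$$j(v+a)=\big(\varphi(a)+\beta(\tau),\tau\big)+\big(\beta(s),s\big)\in\mathcal O+\mathcal S.$$
By (13), $v+a\in F$. As $F$ is closed,
$$\Lambda\cap\{h>0\}\subset F. \tag{17}$$
This has two consequences.

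- (A) Every element of $\Lambda$ of norm less than $r$ is horizontal.
- (B) If $x\in F$, $v\in\Lambda$ and $|x-v|<r$, then $h(v)\ge0$. Otherwise $-v\in F$, and $x-v$ would belong to $F\cap\mathbb B(0,r)$.

*Step 5: $\Lambda$ has no nonzero horizontal vector.* Let $\Lambda_0=\Lambda\cap\{h=0\}$. First, $\Lambda_0$ does not span the horizontal hyperplane. If it did, the image of this hyperplane under $\varphi$ would be compact. This image is $\iota(\mathbb R^m)$, which is dense, so it would be all of $G$. This means that $h(\Lambda)=\mathbb R$. But $h$ is locally constant on $\Lambda$ by (A), so $h(\Lambda)$ is countable.

Suppose now that $v_0\in\Lambda_0\setminus\{0\}$. Choose $0<\varepsilon<|v_0|$ with $(2c+1)\varepsilon<r$. Apply Poincaré recurrence to the translation by $v_0$ and to the event that $X$ meets a given ball of diameter $\varepsilon$. With positive probability, there are distinct points $x,y\in X$ and an integer $k$ with $|y-x-kv_0|\le\varepsilon$. We may assume that $h(x)<h(y)$, and then $h(y-x)\le\varepsilon$.

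Let $z\in X$ satisfy $h(x)<h(z)<h(y)$. By (12) and (16), there are $v,v'\in\Lambda$ within $c\varepsilon$ of $z-x$ and $y-z$ respectively. By (B), both have nonnegative height. The vector $v+v'-kv_0\in\Lambda$ has norm less than $r$, so it is horizontal by (A). Therefore $v\in\Lambda_0$.

All such points $z$ thus lie within $c\varepsilon$ of $x+\operatorname{span}\Lambda_0$, an affine space of dimension less than $m$. Only $O(N^{m-1})$ of them lie in $[0,N)^m\times\mathbb R$. This contradicts Lemma 11(ii) and (iii). Hence $\Lambda_0=\{0\}$.

By (17), $\Lambda\setminus\{0\}\subset F\cup(-F)$. So $\Lambda$ is $r$-separated, and since it spans $\mathbb R^d$, it is a lattice. Letting $R\to\infty$ in (15) gives $\rho\le1/\operatorname{covol}(\Lambda)$. Finally, (3) follows from (12) and (16). ■

**Proof of Corollary 4** Theorem 1, applied to a slight dilation of an $r$-separated lattice, gives one inequality. The other follows from Theorem 3 if $d\ge2$, and from the obvious bound $\rho\le1/r$ if $d=1$.

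Let $d\ge2$. If $X$ were isotropic, the set $Q$ in (11) would contain a sphere centred at $0$. This sphere is connected, and it would be split by the disjoint closed sets $F$ and $-F$, which is impossible.

The open balls $\mathbb B(v,r/2)$, $v\in\Lambda$, are disjoint, so they cannot cover a half-line. There are thus arbitrarily long horizontal vectors $z$ with $\operatorname{dist}(z,\Lambda)\ge r/2$. Let $D$ be a ball of diameter less than $r/(2c+2)$. By (3), almost surely $X$ does not meet both $D$ and $D+z$. Hence $X$ is not mixing. ■

In particular, the Matérn hard core processes and the isotropic hard sphere Gibbs processes in dimension at least two are not determinantal, whatever the kernel.

## 5. Hard core repulsion on pixels

The sign rules also apply to DPPs on a countable set $V$, defined by $\mathbb P(S\subset X)=\det K_S$ for finite $S$. We assume that every point has a positive probability of being selected. The *exclusion graph* joins $x$ and $y$ when $\mathbb P(\{x,y\}\subset X)=0$. For a Hermitian kernel, it is a disjoint union of complete graphs.

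Recall that a graph is *perfect* if, in each finite induced subgraph, the chromatic number equals the size of the largest clique. The two-colouring arguments below are close in spirit to the elementary graphs of Chvátal and Sbihi [6].

**Proposition 13 (Exclusion graphs)** *The exclusion graph of any DPP is perfect.*

**Proof** By the strong perfect graph theorem [5], it suffices to rule out induced odd cycles of length $n\ge5$ and their complements. We restrict the process to such a subgraph and label its vertices by $\mathbb Z/n\mathbb Z$.

Suppose that the exclusive pairs are the $\{i,i+1\}$, and choose a separator for each of them. Consider the separator of $\{i,i+1\}$. The points compatible with $i$ form a path, so they have the same sign by Lemma 9(i). The same holds for $i+1$, and $i+3$ is compatible with both. Hence all points outside $\{i,i+1\}$ have a common sign $s_i$. Lemma 9(ii), with $x=i$ and $w=i+2$, gives $s_{i+1}=-s_i$. This is impossible since $n$ is odd.

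Suppose instead that the compatible pairs are the $\{i,i+1\}$. Choose a separator for each clique $P_i=\{i+1,i+3,\dots,i+n-2\}$. For $x\in P_i$, the points $x-1$ and $x+1$ are exclusive and both compatible with $x$. Hence all points outside $P_i$ have a common sign $s_i$. The cliques $P_i$ and $P_{i+2}$ share the point $i+3$. Lemma 9(ii), with $x=i+1$ and $w=i$, gives $s_{i+2}=-s_i$. Iterating $n$ times yields a contradiction. ■

For instance, on a periodic image with at least five rows and five columns, no DPP forbids exactly the pairs of pixels that share a side or a corner. Indeed, the pixels $(0,1)$, $(1,0)$, $(2,0)$, $(3,1)$, $(2,2)$, $(1,3)$, $(0,2)$ would form an induced cycle of length 7.

The next result extends to all kernels the conclusion of [12] that hard core repulsion is directional, provided that the exclusion has finite range.

**Proposition 14 (Directional repulsion for arbitrary kernels)** *Let $X$ be a stationary DPP on $\mathbb Z^d$, and let $E=\{x\ne0:\mathbb P(\{0,x\}\subset X)=0\}$. If $E$ is finite, then it is contained in a line through the origin.*

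**Proof** Suppose that $E$ generates a subgroup $V$ of rank at least 2, and restrict $X$ to $V$. The exclusion graph is a Cayley graph of $V$, so removing a finite set from it leaves exactly one infinite component.

Choose a linear form $\ell$ that is injective on $V$. Let $E^+=E\cap\{\ell>0\}$, and let $a\in E^+$ maximize $\ell$. If $w$ is compatible with $x$ and $\ell(w)>\ell(x)$, then all the points $w+na$, $n\ge0$, are compatible with $x$. If $\ell(w)<\ell(x)$, the same holds with $-a$. So the points compatible with $x$ induce a graph with no finite component, and this graph is therefore connected.

Choose a separator for each edge $\{x,y\}$. Some point is compatible with both $x$ and $y$. By Lemma 9(i), all points compatible with $x$ or with $y$ then have a common sign $s(x,y)$. By Lemma 9(ii), two edges $\{x,y\}$ and $\{y,w\}$ have opposite signs whenever $x$ and $w$ are compatible.

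For $b\in E^+$, we have $a+b\notin E\cup\{0\}$. Hence $s(x,x+b)=-s(x-a,x)$ does not depend on $b$, and we call it $s(x)$. The path $x,\ x+b,\ x+b+a$ gives
$$s(x+b)=-s(x)\qquad\text{for all }b\in E^+. \tag{18}$$
Take $b\in E^+\setminus\{a\}$. The edges $\{x,x+a\}$ and $\{x,x+b\}$ have the same sign, so $a-b\in E^+$. Applying (18) to $b$ and then to $a-b$ gives $s(x+a)=s(x)$. This contradicts (18) applied to $a$. ■

The finiteness of $E$ cannot be dropped. A uniformly chosen coset of a sublattice $\Lambda\subset\mathbb Z^d$ of finite index satisfies the discrete analogue of (2), with $u=\mathbf 1_{\Lambda\cap\{h>0\}}$ for any $h$ that is injective on $\mathbb Z^d$. It is therefore a stationary DPP, and its hard core is the minimal distance of $\Lambda$.

## 6. Conclusion

In this paper, we determined which stationary hard core processes on $\mathbb R^d$ are determinantal: they are the renewal processes along a direction. They exist in every dimension, their kernels can be smooth and translation invariant, and their density can approach that of the best lattice packing but never exceed it. In the plane, a DPP can thus place disjoint discs covering a fraction of the area arbitrarily close to $\pi/\sqrt{12}$. In dimension at least two, this always comes with anisotropy and with crystalline order along a hyperplane.

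Several questions remain open. We have not described all the functions $u$ that can occur in (2). On pixels, we have not obtained an analogue of Theorem 3 for exclusions of infinite range. It would also be interesting to know whether the larger class of Pfaffian processes contains isotropic hard core models.
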